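\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cor}{Cor}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Sharp Moment Conditions for\\ Simultaneous Inference of Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum studentized deviation of an $m\times m$ sample covariance
matrix computed from $n$ observations with unknown means. For entries with $p>4$
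moments, Xiao and Wu obtained a Gumbel limit when $m=O(n^q)$ with $q<p/4-1$. We
prove it for $m=o(n^{3p/4-1}(\log n)^{p/4})$, under a weaker dependence condition.
For entries with an exponential moment of order $p\le 2/5$, we prove it for
$\log m=o(n^{3p/(4-p)})$. Both ranges are best possible, and they are instances of
one criterion for general tails. The obstruction comes from the sample means and
has no counterpart for ordinary self-normalized sums. The resulting simultaneous
confidence intervals are asymptotically valid under arbitrary correlation.
\end{abstract}

\noindent\emph{AMS subject classifications.} Primary 62H15, 62H10; secondary 62E20, 60F10.

\noindent\emph{Keywords.} Covariance matrix, Gumbel limit, heavy tails, maximal
deviation, self-normalization.

\section{Introduction}

Let $(X_{ki})_{1\le k\le n,\,1\le i\le m}$ be an array with independent and
identically distributed (i.i.d.) rows. The law of a row may depend on $n$, its
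covariance matrix is $(\sigma_{ij})$, and $m=m_n\to\infty$. Confidence statements
about all the $\sigma_{ij}$ at once, and tests of a pattern among them, rest on the
distribution of the largest estimation error. High-dimensional data often have
heavy tails, so one needs to know how large $m$ may be for a given tail behavior.

Write $\bar x_i=n^{-1}\sum_kX_{ki}$, and define
\[
\hat\sigma_{ij}=\frac1n\sum_{k=1}^n(X_{ki}-\bar x_i)(X_{kj}-\bar x_j),\qquad
\hat\tau_{ij}=\frac1n\sum_{k=1}^n
\bigl[(X_{ki}-\bar x_i)(X_{kj}-\bar x_j)-\hat\sigma_{ij}\bigr]^2 .
\]
With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, the statistic of interest is
\[
M_n=\max_{1\le i<j\le m}\frac{|\hat\sigma_{ij}-\sigma_{ij}|}{\sqrt{\hat\tau_{ij}}}.
\]
It is unchanged when columns are shifted or rescaled, so throughout the paper the
entries have mean zero and variance one. Put
$u_n(y)=\{4\log m-\log\log m-\log(8\pi)+y\}^{1/2}$. We ask when
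\begin{equation}\label{eq:gumbel}
\lim_{n\to\infty}P\{\sqrt n\,M_n\le u_n(y)\}=\exp(-e^{-y/2})
\quad\text{for all }y\in\R.
\end{equation}

Limits of this kind begin with \citet{jiang}, who treated the largest sample
correlation of i.i.d.\ entries. His moment condition was reduced by \citet{zhou} and
\citet{lls}. When $m\asymp n^q$, results for the largest sample covariance or
correlation use about $4q+2$ moments; see also \citet{hmy}. \citet{sz} showed that
for the largest correlation an exponential moment of order $p\le1$ corresponds to
$\log m=o(n^{p/(4-p)})$. Banded, equicorrelated and Toeplitz populations were
studied by \citet{cj}, \citet{fj}, \citet{jp} and \citet{hjpq}.

The statistic $M_n$ was analyzed under general dependence by \citet{xw}. Let
$\I_n=\{(i,j):1\le i<j\le m\}$ and $N=|\I_n|$. For $\alpha=(i,j)$ put
$X_\alpha=X_{1i}X_{1j}$ and $\tau_\alpha=\Var(X_\alpha)$, and let
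$r_{\alpha\beta}=\Cor(X_\alpha,X_\beta)$. Let $\gamma_n(b)$ be the maximum over
$\alpha$ of the $b$th largest of the numbers $|r_{\alpha\beta}|$, $\beta\in\I_n$.
Their conditions are as follows.
\begin{itemize}
\item[(A1)] $\liminf_n\min_\alpha\tau_\alpha>0$.
\item[(A2)] $\limsup_n\max_{\alpha\ne\beta}|r_{\alpha\beta}|<1$.
\item[(A3)] $\gamma_n(b_n)\log b_n\to0$ whenever $b_n\to\infty$.
\item[(A3$'$)] $\gamma_n(b_n)\to0$ whenever $b_n\to\infty$, and
$\sum_{\alpha,\beta}\Cov(X_\alpha,X_\beta)^2=O(m^{4-\epsilon})$ for some $\epsilon>0$.
\end{itemize}

\begin{theorem}[\citealp{xw}]\label{thm:xw}
Assume (A1), (A2), and (A3) or (A3$'$). Then \eqref{eq:gumbel} holds in each of
two cases:
\begin{enumerate}
\item $m=O(n^q)$ and $\max_i\E|X_{1i}|^p=O(1)$, where $q>0$ and $p>4q+4$;
\item $\log m=o(n^{p/(4+2p)})$ and $\max_i\E\exp(t|X_{1i}|^p)=O(1)$, where $t>0$ and
$0<p\le4$.
\end{enumerate}
\end{theorem}

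The two-sample test of \citet{clx} also uses more than $4q+4$ moments. Much less is
needed for maxima of self-normalized \emph{sums}. Building on \citet{jsw},
\citet{cc} and \citet{su} proved Gaussian approximations for $d$ such sums with
three moments and $\log d=o(n^{1/3})$, when the correlations stay away from one; see
also \citet{wgz}. Those theorems apply to the products $X_{ki}X_{kj}-\sigma_{ij}$,
that is, to the problem with known means. They do not apply to $M_n$, and their
conclusion is false for $M_n$: with i.i.d.\ Student entries, \eqref{eq:gumbel}
fails already in polynomial dimension (Remark~\ref{rk:student}).

In this paper we find the correct range for $M_n$. It is governed by the scale
\[
H_n=n^{3/4}(\log m)^{1/4}.
\]
Studentization absorbs isolated outliers of smaller order. Two outliers of order
$H_n$, in different rows and columns, can make $\sqrt n\,\bar x_i\bar x_j$ exceed
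the critical value without inflating $\hat\tau_{ij}$. As a result the requirement
$p>4q+4$ becomes $p\ge(4q+4)/3$, provided the products $X_\alpha$ have slightly more
than two moments, and no further reduction is possible. For instance, $4+\epsilon$
moments suffice for $m=n^2$, where Theorem~\ref{thm:xw} asks for more than twelve.

Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and
Section~\ref{sec:test} describes the consequences for inference. The proofs occupy
Section~\ref{sec:proof}. They use two lemmas that are proved in Section~\ref{sec:aux}.

\section{Main result}\label{sec:main}

Put $d_n=H_n/\log m=(n/\log m)^{3/4}$. Let $(Z_\alpha)_{\alpha\in\I_n}$ be a centered
Gaussian vector with covariances $r_{\alpha\beta}$. We keep (A1) and replace the
other assumptions by the following ones.
\begin{itemize}
\item[(C1)] For some $\delta\in(0,1]$,
\[
\max_i\E|X_{1i}|^{2+\delta}+\max_{\alpha\in\I_n}\E|X_\alpha|^{2+\delta}=O(1)
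\quad\text{and}\quad\log m=o(n^{\delta/(2+\delta)}).
\]
\item[(C2)] There are constants $B_n$ such that $P(\max_{k,i}|X_{ki}|>B_n)\to0$ and
\[
\max_i\E\exp\{K(|X_{1i}|\wedge B_n)/d_n\}=O(1)\quad\text{for every fixed }K>0.
\]
\item[(D)] There are sets $\G_n\subset\I_n$ with $|\G_n|/N\to1$ and
\[
\limsup_{n\to\infty}\ \max_{\alpha\in\G_n}\sum_{\beta\in\G_n\setminus\{\alpha\}}
N^{-(1-|r_{\alpha\beta}|)/(1+|r_{\alpha\beta}|)}\le1 .
\]
\end{itemize}
Condition (C1) describes the usual range of self-normalized moderate deviations. It
implies $d_n\ge\sqrt n$ for large $n$. For polynomial $m$ it holds if the entries
have bounded moments of some order $p>4$, or of some order $p>2$ when they are
independent. Condition (C2) controls the sample means. Condition (D) is of the type
introduced by \citet{berman}.

\begin{theorem}\label{thm:main}
Assume (A1), (C1) and (C2). Then, whatever the correlations $r_{\alpha\beta}$,
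\begin{equation}\label{eq:inv}
P\{\sqrt n\,M_n\le u_n(y)\}
-P\Bigl\{\max_{\alpha\in\I_n}|Z_\alpha|\le u_n(y)\Bigr\}\to0
\quad\text{for all }y\in\R.
\end{equation}
If (D) also holds, then so does \eqref{eq:gumbel}.
\end{theorem}

Thus $M_n$ has the Gumbel limit exactly when its Gaussian counterpart does. Note
that \eqref{eq:inv} concerns the levels $u_n(y)$. Approximation at all levels can
fail under arbitrary correlation even for self-normalized sums \citep{su}.

\begin{lemma}\label{lem:check}
\begin{enumerate}
\item (A1), (A2) and either (A3) or (A3$'$) imply (D).
\item Under (C1), the condition $\max_{k,i}|X_{ki}|=o_P(d_n\log n)$ implies (C2).
\end{enumerate}
\end{lemma}

We next give the exact dimension range under a marginal moment assumption. Let
$g:[0,\infty)\to[0,\infty)$ be nondecreasing, with $g(x)/x$ nonincreasing. Consider
\begin{gather}
\max_i\E\exp\{g(t|X_{1i}|)\}=O(1)\quad\text{for some }t>0,\label{eq:orlicz}\\
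mn\exp\{-g(\epsilon H_n)\}\to0\quad\text{for every }\epsilon>0.\label{eq:range}
\end{gather}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item Conditions \eqref{eq:orlicz} and \eqref{eq:range} imply (C2). Together with
(A1), (C1) and (D) they therefore imply \eqref{eq:gumbel}.
\item Suppose that $\log m=o(n)$ and that $e^{g(x)}\ge cx^{2+\delta}$ for some
$c,\delta>0$ and all $x$. If \eqref{eq:range} fails, there is an array satisfying
\eqref{eq:orlicz}, with i.i.d.\ symmetric entries for each $n$, for which
\eqref{eq:gumbel} fails.
\end{enumerate}
\end{theorem}

The arrays in (ii) satisfy (A1), (D) and the moment bound in (C1), so only the
dimension is at fault.

For $g(x)=p\log(1+x)$ with $p>2$, condition \eqref{eq:range} says that
$m/(\log m)^{p/4}=o(n^{3p/4-1})$. For $g(x)=x^p$ it says that $\log m=o(H_n^p)$.
Solving for $m$ gives the following comparison, in which (C1) is automatic.
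\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Bounded moment & Theorem~\ref{thm:xw} & Theorem~\ref{thm:sharp} (sharp)\\
\hline
$\E|X_{1i}|^p$, $p>4$ & $m=O(n^q)$, $q<p/4-1$ & $m=o(n^{3p/4-1}(\log n)^{p/4})$\\
$\E\exp(t|X_{1i}|^p)$, $0<p\le2/5$ & $\log m=o(n^{p/(4+2p)})$ & $\log m=o(n^{3p/(4-p)})$\\
\hline
\end{tabular}
\end{center}
The range $\log m=o(n^{1/3})$, which Theorem~\ref{thm:xw} reaches at $p=4$, is now
reached at $p=2/5$. In view of Lemma~\ref{lem:check}(i), both cases of
Theorem~\ref{thm:xw} are contained in Theorem~\ref{thm:main}. Sharpness refers to the
class of arrays defined by \eqref{eq:orlicz}. We do not claim that (C2) or (D) is
necessary for each individual array.

\section{Examples}\label{sec:ex}

\subsection{Independent Entries}

In the setting of \citet{jiang} the law of the entries does not change with $n$.
The boundary of the range is then included.

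\begin{corollary}\label{cor:iid}
Let $p>2$ and $\log m=o(n)$. The limit \eqref{eq:gumbel} holds for i.i.d.\ copies of
every fixed random variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and $\E|\xi|^p<\infty$
if and only if
\[
m=O\bigl(n^{3p/4-1}(\log n)^{p/4}\bigr).
\]
In particular, when $m\asymp n$ a moment of order $8/3$ is sufficient and no smaller
order is.
\end{corollary}

\begin{remark}\label{rk:student}
Let the entries be i.i.d.\ standardized Student variables with $\nu>2$ degrees of
freedom. The event that $X_{11},X_{22}\in[n,n+1]$ and
$X_{12},X_{21}\in[1,1+n^{-1/2}]$ has probability at least $cn^{-2\nu-3}$. Given this
event, $\bar x_1$ and $\bar x_2$ are $1+O_P(n^{-1/2})$, so the centered products in
the first two rows are $O_P(\sqrt n)$. Hence $\hat\sigma_{12}=1+o_P(1)$ and
$\hat\tau_{12}=O_P(1)$. There are $\lfloor m/2\rfloor$ independent pairs of columns.
Therefore $P(M_n\ge c')\to1$ for some $c'>0$ once $m\ge n^{2\nu+4}$, which
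contradicts \eqref{eq:gumbel} when $\log m=o(n)$. So (C2) cannot be dropped from
Theorem~\ref{thm:main}, even for a fixed smooth law.
\end{remark}

\subsection{Gaussian Scale Mixtures}

Let $X_{ki}=\varrho_kG_{ki}$. Here the rows of $(G_{ki})$ are i.i.d.\ centered
Gaussian with correlation matrix $(\sigma_{ij})$, and the $\varrho_k\ge0$ are
independent of them and i.i.d.\ with a fixed law. Assume $\E\varrho_1^2=1$,
$\E\varrho_1^6<\infty$ and $\log m=o(n^{1/3})$. Then (C1) holds with $\delta=1$. Since
$\max_{k,i}|X_{ki}|=O_P(n^{1/6}\sqrt{\log(mn)})=o_P(\sqrt n)$,
Lemma~\ref{lem:check}(ii) gives (C2). With $\kappa=\E\varrho_1^4\ge1$,
$\alpha=(i,j)$ and $\beta=(k,l)$,
\[
\Cov(X_\alpha,X_\beta)=\kappa(\sigma_{ik}\sigma_{jl}+\sigma_{il}\sigma_{jk})
+(\kappa-1)\sigma_{ij}\sigma_{kl}.
\]
Thus $\tau_\alpha\ge\kappa$, and \eqref{eq:inv} holds for every correlation matrix.

To verify (D), suppose $|\sigma_{ij}|\le\rho<1$ for $i\ne j$. Suppose also that each
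set $\mathcal N_i=\{j:|\sigma_{ij}|>e_n\}$ has at most $m^a$ elements, where
$e_n=o((\log m)^{-1/2})$ and $0<a<(1-\rho)/2$. Let $\G_n$ consist of the pairs $(i,j)$
with $\mathcal N_i\cap\mathcal N_j=\emptyset$. This omits at most $m^{1+2a}=o(N)$
pairs. For distinct $\alpha,\beta\in\G_n$, the quantity $|r_{\alpha\beta}|$ is at most
$\rho+o(1)$, $o(1)$ or $o(1/\log m)$ according as two, one or none of $k,l$ lie in
$\mathcal N_i\cup\mathcal N_j$. The sum in (D) is therefore at most
\[
4m^{2a}N^{-(1-\rho)/(1+\rho)+o(1)}+2m^{1+a}N^{-1+o(1)}+1+o(1)=1+o(1).
\]

This covers every fixed autocorrelation function $\sigma_{ij}=\gamma(|i-j|)$ with
$\gamma(k)=o((\log k)^{-1/2})$. For $\gamma(k)=\{\log(e+k)\}^{-2/3}$ both (A3) and
(A3$'$) fail, because $\gamma_n(b)\ge\gamma(b)/3$ for $b<m$ and every
$r_{\alpha\beta}$ is at least $\gamma(m)^2/3$. It also covers the spherical
multivariate Student law with $\nu>6$. That law allows exponential dimension, although
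its marginals are those of Remark~\ref{rk:student}.

\section{Testing for covariance structures}\label{sec:test}

Fix $a\in(0,1)$, let $y_a=-2\log\{-\log(1-a)\}$, and assume (A1), (C1) and (C2). The
inequality of \citet{sidak} states that
$P(\max_\alpha|Z_\alpha|\le u)\ge\prod_\alpha P(|Z_\alpha|\le u)$. By
\eqref{eq:inv}, the intervals
\[
\hat\sigma_{ij}\pm u_n(y_a)\sqrt{\hat\tau_{ij}/n},\qquad1\le i<j\le m,
\]
have asymptotic simultaneous coverage at least $1-a$, whatever the correlations.
Under (D) the coverage tends to $1-a$.

To test the hypothesis that $\sigma_{ij}=0$ for $|i-j|>b_n$, reject when one of the
corresponding intervals excludes zero. The asymptotic size is at most $a$. The proof
of \eqref{eq:inv} applies without change when both maxima are restricted to a
nonrandom subset of $\I_n$, and removing $o(N)$ indices changes the Gaussian
probability by $o(1)$. Hence the size tends to $a$ if (D) holds and $b_n=o(m)$.

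\section{Proof}\label{sec:proof}

Let $Q(x)=P(|Z|>x)$ for a standard normal $Z$. As $u\to\infty$,
$Q(u)\sim\sqrt{2/\pi}\,u^{-1}e^{-u^2/2}$. In particular $NQ(u_n(y))\to e^{-y/2}$.
Whenever $NQ(u)=O(1)$, a union bound gives
\begin{equation}\label{eq:anti}
\limsup_{n\to\infty}P\Bigl\{\bigl|\max_\alpha|Z_\alpha|-u\bigr|\le2\eta/u\Bigr\}
\le C\eta,\qquad0<\eta<1.
\end{equation}
Constants $C$ may change from line to line. All estimates are for large $n$ and are
uniform in the indices $\alpha,\beta,k$.

Section~\ref{sec:sums} treats sums of independent vectors, and
Section~\ref{sec:reduce} reduces $M_n$ to such sums. Section~\ref{sec:verify} verifies
the conditions, and Section~\ref{sec:lower} constructs the counterexamples.

\subsection{An Intermediate Result for Sums}\label{sec:sums}

We use Lindeberg's replacement method; compare \citet{cck}. At a level where the
expected number of exceedances is bounded, marginal moments are enough.

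\begin{lemma}\label{lem:sums}
Let $u=u_n\to\infty$ satisfy $NQ(u)=O(1)$ and $u^3=o(\sqrt n)$. Let
$\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors indexed by $\I_n$, with
\[
n\Cov(\xi_{1\alpha},\xi_{1\beta})=r_{\alpha\beta}+o(u^{-2}),\qquad
nu^3\E|\xi_{1\alpha}|^3e^{u|\xi_{1\alpha}|}=o(1).
\]
Then $P(\max_\alpha|\sum_k\xi_{k\alpha}|\le u)-P(\max_\alpha|Z_\alpha|\le u)\to0$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Let $\varphi$ be smooth and nondecreasing, equal to $0$ on
$(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\[
\chi(x)=\varphi\bigl(u(|x|-u)/\eta\bigr)^3,\qquad
F(s)=1-\varphi\Bigl(\sum_\alpha\chi(s_\alpha)\Bigr).
\]
Then $I\{\max|s_\alpha|\le u\}\le F(s)\le I\{\max|s_\alpha|\le u+\eta/u\}$. With
constants depending on $\eta$, we have $|\chi'|\le Cu\chi^{2/3}$,
$|\chi''|\le Cu^2\chi^{1/3}$ and $|\chi'''|\le Cu^3$. These derivatives vanish on
$[-u,u]$.

The derivatives of $F$ vanish unless $\sum_\alpha\chi(s_\alpha)\le1$. In that case,
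with $I_\alpha=I\{|s_\alpha|>u\}$, H\"older's inequality gives
\[
\sum_\alpha|\chi^{(j)}(s_\alpha)|\,|x_\alpha|^j
\le Cu^j\Bigl(\sum_\alpha|x_\alpha|^3I_\alpha\Bigr)^{j/3},\qquad j=1,2,3.
\]
By the chain rule, for all $s$ and $x$,
\begin{equation}\label{eq:deriv}
\sum_{\alpha,\beta}|\partial_\alpha\partial_\beta F(s)|\le Cu^2\sum_\alpha I_\alpha,
\qquad|\nabla^3F(s)[x,x,x]|\le Cu^3\sum_\alpha|x_\alpha|^3I_\alpha.
\end{equation}

Let $\xi_1^*,\dots,\xi_n^*$ be independent copies of $(Z_\alpha/\sqrt n)_\alpha$,
independent of the $\xi_k$. Put $W_k=\sum_{l<k}\xi_l+\sum_{l>k}\xi_l^*$. Since
$nu^3\E|\xi^*_{1\alpha}|^3e^{u|\xi^*_{1\alpha}|}\le Cu^3/\sqrt n$,
Lemma~\ref{lem:tail} applies to $\pm W_{k\alpha}$ and yields
\[
P(|W_{k\alpha}|>u-x)\le6e^{ux}Q(u),\qquad x\ge0.
\]
Expand $F(W_k+\xi_k)$ and $F(W_k+\xi_k^*)$ to second order at $W_k$. The linear terms
have mean zero. By \eqref{eq:deriv}, the means of the quadratic terms differ by at most
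$Cu^2NQ(u)\cdot o(u^{-2}/n)=o(1/n)$. By independence, the remainder for $\xi_k$ has
absolute mean at most
\[
Cu^3\sum_\alpha\E\bigl[|\xi_{k\alpha}|^3I\{|W_{k\alpha}|>u-|\xi_{k\alpha}|\}\bigr]
\le Cu^3NQ(u)\max_\alpha\E|\xi_{k\alpha}|^3e^{u|\xi_{k\alpha}|}=o(1/n).
\]
The same holds for $\xi_k^*$. Summing over $k$ gives
$\E F(\sum_k\xi_k)-\E F((Z_\alpha)_\alpha)\to0$. Use this at the levels $u$ and
$u-2\eta/u$, apply \eqref{eq:anti}, and let $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:reduce}

Fix $y$, and write $u=u_n(y)$, $d=d_n$ and $B=B_n$. Replacing $B$ by $B\vee d$
preserves (C2), so we assume $B\ge d$. Call an event depending on $\alpha$
\emph{negligible} if its probability is $o(Q(u))$ uniformly in $\alpha$. The union
of such events over $\I_n$ has probability $o(1)$.

The data matrix may contain many large entries, so truncation is carried out
separately for each pair of columns. The aim is to show that the exceedances of
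\[
T_\alpha=\sqrt n(\hat\sigma_{ij}-\sigma_{ij})/\sqrt{\hat\tau_{ij}}
\]
agree with those of a truncated sum, up to a small change of level and a negligible
event.

\paragraph{Step 1: Truncation.}
By (C1), $\varepsilon=(u^{2+\delta}n^{-\delta/2})^{1/4}\to0$. Set
$\ell=\varepsilon\sqrt n/u$. Then
\begin{equation}\label{eq:small}
n\ell^{-2-\delta}=\varepsilon^{2-\delta},\qquad
u\sqrt n\,\ell^{-1-\delta}=\varepsilon^{3-\delta},\qquad
u^2\ell^{-\delta}=\varepsilon^{4-\delta},\qquad u^3/\sqrt n\to0.
\end{equation}
Fix $\alpha=(i,j)$, and write
\[
a_k=X_{ki},\qquad b_k=X_{kj},\qquad
w_k=(a_kb_k-\sigma_{ij})/\sqrt{\tau_\alpha},\qquad\zeta_k=(w_k,a_k,b_k)^\top.
\]
We use $|\cdot|$ for the largest absolute entry of a vector or matrix, and $|\cdot|_1$
for the sum of the absolute entries. By (A1) and (C1), $\E|\zeta_1|^{2+\delta}\le C$.

Let $J=\{k:|\zeta_k|>\ell\}$. Since
$\pi_\alpha:=P(|\zeta_1|>\ell)\le C\ell^{-2-\delta}=o(1/n)$, the event
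$\{\#J>u^2\}$ has probability at most $(n\pi_\alpha)^{u^2}$ and is negligible.

Let $\F$ be generated by $J$ and $(a_k,b_k)_{k\in J}$. Given $\F$, the $\zeta_k$ with
$k\notin J$ are i.i.d., with the law of $\zeta_1$ conditioned on $|\zeta_1|\le\ell$.
Denote expectation under that law by $\E'$. From \eqref{eq:small},
\begin{equation}\label{eq:mom}
|\E'\zeta|=o\Bigl(\frac1{u\sqrt n}\Bigr),\qquad
|\E'\zeta\zeta^\top-\E\zeta\zeta^\top|=o(u^{-2}),\qquad
\E'|\zeta|^s\le C\ell^{s-2-\delta}\quad(s=3,4).
\end{equation}

We also need a crude bound on the sample means. Let
$X'_{ki}=X_{ki}I\{|X_{ki}|\le B\}$. Then $|\E X'_{1i}|\le1/d$. By H\"older's
inequality, (C1) and (C2), $\E(X_{1i}')^2e^{|X_{1i}'|/d}\le C$. Hence
$\E e^{\pm X'_{1i}/d}\le e^{C/d^2}$. As $d^2\ge n$, Markov's inequality gives
$P(|\sum_kX'_{ki}|>2d\log m)\le Cm^{-2}$. With $h_0=2(\log m/n)^{1/4}$, the event
\[
\Omega=\Bigl\{\max_{k,i}|X_{ki}|\le B,\ \max_i|\bar x_i|\le h_0\Bigr\}
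\]
therefore has probability tending to one.

\paragraph{Step 2: A Tail Bound That Is Uniform in the Centering.}
Fix $\kappa_0>0$ with $\kappa_0^2<\liminf_n\min_\alpha\tau_\alpha$, and let
$h=h_0/\kappa_0$. By \eqref{eq:small}, $uh\to0$. Regress $(a_k,b_k)$ on $w_k$ by setting
\[
c=\E[w_1(a_1,b_1)^\top],\qquad v_k=(a_k,b_k)^\top-cw_k,\qquad
z_k=(w_k,v_k^\top)^\top.
\]
Then $|c|\le1$, $\E w_1v_1=0$, and each coordinate of $v_1$ has variance at most one.
Define
\begin{gather*}
S=S_\alpha=\frac1{\sqrt n}\sum_{k\notin J}w_k,\qquad
U=\frac1{\sqrt n}\sum_{k\notin J}v_k,\qquad
\Gamma=\frac1n\sum_{k\notin J}z_kz_k^\top-\E z_1z_1^\top,\\
\Delta=h|U|_1+u(|\Gamma|_1+4h^2).
\end{gather*}
For $\theta\in\R^2$ with $|\theta|\le h$, put
\[
V(\theta)=\Bigl\{\frac1n\sum_{k\notin J}(w_k-\theta^\top v_k)^2\Bigr\}^{1/2},\qquad
R_0(\theta)=\frac{S-\theta^\top U}{V(\theta)}.
\]
Because $\E w_1v_1=0$, we have
$|V(\theta)-1|\le|V(\theta)^2-1|\le|\Gamma|_1+4h^2$. Consequently, if $V(\theta)>0$
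and $0\le x\le2u$,
\begin{equation}\label{eq:det}
|R_0(\theta)|\ge x\ \Rightarrow\ |S|+2\Delta\ge x,\qquad
|R_0(\theta)|\le x\ \Rightarrow\ |S|\le x+2\Delta.
\end{equation}

We claim that for each fixed $K\ge0$ and all $n\ge n_0(K)$, on $\{\#J\le u^2\}$,
\begin{equation}\label{eq:key}
P\bigl(|S|+K\Delta\ge u-x/u\mid\F\bigr)\le C_0e^xQ(u)\quad\text{for all }x\in\R,
\end{equation}
where $C_0=2^{14}$ does not depend on $K$.

To prove this, write each absolute value as a maximum over a sign. Up to an error of
at most $C_K(uh^2+u^3/n)=o(1/u)$, the variable $|S|+K\Delta$ is then the maximum of
$2^{12}$ sums $\sum_{k\notin J}f(z_k)$, where
\begin{gather*}
f=n^{-1/2}(\pm w+f_1+f_2),\\
f_1=Kh\sum_{s=1}^2\pm v^{(s)},\qquad
f_2=\frac{Ku}{\sqrt n}\sum_{s,t=1}^3\pm(zz^\top-\E z_1z_1^\top)_{st}.
\end{gather*}
We check the hypotheses of Lemma~\ref{lem:tail} for each sum. By \eqref{eq:mom},
$n|\E'f|=o(1/u)$. Since $u/\sqrt n=\varepsilon/\ell$, we have
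$|f_2|\le C_K(1+|\zeta|^2)/\ell$. Hence \eqref{eq:small}, \eqref{eq:mom} and
$\E w_1v_1=0$ give
\[
\E'f_2^2+\E'|wf_2|\le C_K\ell^{-\delta}=o(u^{-2}),\qquad
\E'f_1^2\le C_Kh^2=o(u^{-2}),\qquad\E'wf_1=o(u^{-2}).
\]
So the conditional variance of $f$ is $\{1+o(u^{-2})\}/n$. The number of summands is
$n-\#J=n\{1+o(u^{-2})\}$. Finally,
$|f|\le C_Kn^{-1/2}(1+|\zeta|)\le C_K\varepsilon/u$, and so
\[
nu^3\E'|f|^3e^{u|f|}\le C_Ku^3n^{-1/2}\ell^{1-\delta}
=C_K\varepsilon u^2\ell^{-\delta}\to0.
\]
Lemma~\ref{lem:tail} and a union bound over the signs prove \eqref{eq:key}.

The same lemma applies to $\pm n^{-1/2}\sum_{k\notin J}a_k$ and
$\pm n^{-1/2}\sum_{k\notin J}b_k$. Taking $x=-u^2$ there and in \eqref{eq:key}, we see
that the complement of
\[
E_\alpha=\Bigl\{\#J\le u^2,\quad|S|+4\Delta\le2u,\quad
\Bigl|\sum_{k\notin J}a_k\Bigr|\vee\Bigl|\sum_{k\notin J}b_k\Bigr|\le2u\sqrt n\Bigr\}
\]
is negligible.

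\paragraph{Step 3: Estimated Means and Variances.}
In this step we work on $\Omega\cap E_\alpha$. Write $\bar a=\bar x_i$ and
$\bar b=\bar x_j$, and set
\[
\kappa=\sqrt{\tau_\alpha}-(\bar b,\bar a)c,\qquad
\hat\theta=(\bar b,\bar a)^\top/\kappa,\qquad
Y_k=w_k-\hat\theta^\top v_k\quad(1\le k\le n).
\]
Then $\kappa\ge\kappa_0$ and $|\hat\theta|\le h$, and we have the identity
\[
(a_k-\bar a)(b_k-\bar b)-\sigma_{ij}=\kappa Y_k+\bar a\bar b.
\]
Let $\bar Y=n^{-1}\sum_kY_k$ and $s^2=n^{-1}\sum_k(Y_k-\bar Y)^2$. On $E_\alpha$ we
have $V(\hat\theta)^2\ge1/2$ and $|S-\hat\theta^\top U|\le2u$. Dropping the rows in $J$
from $s^2$ gives $s^2\ge1/2-4u^2/(n-\#J)\ge1/4$. The identity now shows that
$\hat\tau_{ij}=\kappa^2s^2>0$ and
\[
T_\alpha=T^\circ+\frac{\sqrt n\,\bar a\bar b}{\kappa s},\qquad
T^\circ=\frac{\sqrt n\,\bar Y}{s}.
\]

Put $A=n^{-1}\sum_{k\in J}|a_k|$. Then $|\bar a|\le(A\wedge h_0)+2u/\sqrt n$, so
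$\bar a^2\le2h_0A+8u^2/n$. The analogous bound holds for $\bar b$. Since
$uh_0/\sqrt n\le C/d$, there is a constant $C_1$ such that
\begin{equation}\label{eq:shift}
u|T_\alpha-T^\circ|\le\Lambda+Cu^3/\sqrt n,\qquad
\Lambda:=\frac{C_1}{d}\sum_{k\in J}\bigl(|a_k|\wedge B+|b_k|\wedge B\bigr).
\end{equation}
This is where the scale $d$ enters. The variable $\Lambda$ is $\F$-measurable and
additive over rows.

Let $R=\sum_kY_k/(\sum_kY_k^2)^{1/2}$. Then
\begin{equation}\label{eq:R}
R^2=\frac{(T^\circ)^2}{1+(T^\circ)^2/n},\qquad R^2\le\#J+R_0(\hat\theta)^2 .
\end{equation}
The inequality follows by applying the Cauchy--Schwarz inequality to
\[
\Bigl|\sum_kY_k\Bigr|\le\sqrt{\#J}\Bigl(\sum_{k\in J}Y_k^2\Bigr)^{1/2}
+|R_0(\hat\theta)|\Bigl(\sum_{k\notin J}Y_k^2\Bigr)^{1/2}.
\]
Deleting large observations in this way is a known device for self-normalized sums
\citep{jsw,wgz}.

\paragraph{Step 4: Matching the Exceedances.}
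Fix $\eta\in(0,1)$. We show that
\[
F_\alpha=\Omega\cap E_\alpha\cap\Bigl(\{|T_\alpha|>u,\ |S|\le u-\eta/u\}
\cup\{|T_\alpha|\le u,\ |S|>u+\eta/u\}\Bigr)
\]
is negligible.

Suppose first that $J=\emptyset$, so that $\Lambda=0$ and $R=R_0(\hat\theta)$. By
\eqref{eq:det}, \eqref{eq:shift} and \eqref{eq:R}, $|T_\alpha|>u$ implies
$|S|+2\Delta\ge u-o(1/u)$, and $|T_\alpha|\le u$ implies $|S|\le u+2\Delta+o(1/u)$. In
either part of $F_\alpha$ we thus have $4\Delta\ge\eta/u$ and $|S|+2\Delta\ge u-1/u$.
For any fixed $K>0$, \eqref{eq:key} gives
\[
P(F_\alpha,\,J=\emptyset)
\le P\Bigl\{|S|+(2+4K)\Delta\ge u+\frac{K\eta-1}{u},\ J=\emptyset\Bigr\}
\le C_0e^{1-K\eta}Q(u).
\]
As $K$ is arbitrary, this part is negligible.

Now suppose that $J\ne\emptyset$, and put $x=\#J+2\Lambda+3$. If $|T_\alpha|>u$, then
\eqref{eq:shift} gives $|T^\circ|\ge\{u-(\Lambda+1)/u\}_+$. By \eqref{eq:R} and
$u^4\le n$, we get $R^2\ge u^2-2\Lambda-3$ and then $R_0(\hat\theta)^2\ge u^2-x$. Hence
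$|R_0(\hat\theta)|\ge(u-x/u)_+$, and \eqref{eq:det} gives
\[
|S|+2\Delta\ge u-x/u.
\]
This inequality also holds on the second part of $F_\alpha$. Since $x$ is
$\F$-measurable, \eqref{eq:key} and the independence of the rows yield
\begin{equation}\label{eq:large}
P(F_\alpha,\,J\ne\emptyset)\le C_0Q(u)\,\E[e^xI\{J\ne\emptyset\}]
\le C_0e^3Q(u)\{(1+\psi)^n-1\},
\end{equation}
where
\[
\psi=\E\Bigl[\exp\bigl\{1+2C_1(|a_1|\wedge B+|b_1|\wedge B)/d\bigr\}
I\{|\zeta_1|>\ell\}\Bigr].
\]
Split this expectation according to whether $|a_1|\vee|b_1|\le d$. Choose $\gamma<1$
with $(2+\delta)\gamma>2$. H\"older's inequality, (C2) and $d\ge\sqrt n$ give
\[
\psi\le C\pi_\alpha+CP(|a_1|\vee|b_1|>d)^\gamma
\le C\pi_\alpha+Cd^{-(2+\delta)\gamma}=o(1/n).
\]
So the right side of \eqref{eq:large} is $o(Q(u))$, and $F_\alpha$ is negligible.

\paragraph{Step 5: Gaussian Approximation.}
By Steps 1--4, with probability tending to one,
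\[
\max_\alpha|S_\alpha|\le u-\eta/u\ \Rightarrow\ \sqrt n\,M_n\le u\
\Rightarrow\ \max_\alpha|S_\alpha|\le u+\eta/u.
\]
Restore the index $\alpha$ in $w_k$ and $\zeta_k$. Let $\xi_{k\alpha}$ be
$n^{-1/2}w_{k\alpha}I\{|\zeta_{k\alpha}|\le\ell\}$ minus its mean. By \eqref{eq:small},
$S_\alpha=\sum_k\xi_{k\alpha}+o(1/u)$. Also $|\xi_{k\alpha}|\le2\varepsilon/u$ and
$nu^3\E|\xi_{1\alpha}|^3\le C\varepsilon u^2\ell^{-\delta}\to0$. By H\"older's
inequality,
\[
|n\Cov(\xi_{1\alpha},\xi_{1\beta})-r_{\alpha\beta}|
\le C(\pi_\alpha+\pi_\beta)^{\delta/(2+\delta)}+C\ell^{-2-2\delta}
\le C\ell^{-\delta}=o(u^{-2}).
\]
Apply Lemma~\ref{lem:sums} at the levels $u\pm2\eta/u$, use \eqref{eq:anti}, and let
$\eta\to0$. This proves \eqref{eq:inv}. Under (D), Lemma~\ref{lem:normal} then gives
\eqref{eq:gumbel}.\qed

\subsection{Verification of the Conditions}\label{sec:verify}

\begin{proof}[Proof of Lemma~\ref{lem:check}]
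(i) Choose $\rho<1$ that bounds $|r_{\alpha\beta}|$ for $\alpha\ne\beta$ and large $n$.
Let $b_n=\lfloor N^a\rfloor$ with $0<a<(1-\rho)/(1+\rho)$. For each $\alpha$, fewer
than $b_n$ indices $\beta$ have $|r_{\alpha\beta}|>\gamma_n(b_n)$. They contribute
$o(1)$ to the sum in (D). The other indices contribute at most $1+e_\alpha$, where
\[
e_\alpha=\frac1N\sum_\beta(N^{2|r_{\alpha\beta}|}-1)
I\{|r_{\alpha\beta}|\le\gamma_n(b_n)\}.
\]
Under (A3), $\max_\alpha e_\alpha\to0$. Under (A1) and (A3$'$), the Cauchy--Schwarz
inequality gives
\[
\frac1N\sum_\alpha e_\alpha\le2N^{2\gamma_n(b_n)}(\log N)
\Bigl(\frac1{N^2}\sum_{\alpha,\beta}r_{\alpha\beta}^2\Bigr)^{1/2}
\le m^{-\epsilon/2+o(1)}.
\]
In that case take $\G_n=\{\alpha:e_\alpha\le m^{-\epsilon/4}\}$.

(ii) Choose $B_n=o(d_n\log n)$ with $P(\max_{k,i}|X_{ki}|>B_n)\to0$. The expectation in
(C2) is at most $e^K+e^{KB_n/d_n}d_n^{-2}\le e^K+n^{-1+o(1)}$.
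\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
By \eqref{eq:range} there are positive $\eta_n\to0$ such that $B_n=\eta_nH_n$ satisfies
$mne^{-g(tB_n)}\to0$. Markov's inequality gives $P(\max_{k,i}|X_{ki}|>B_n)\to0$.
Moreover $g(tB_n)\ge\log m$ for large $n$. The two monotonicity assumptions on $g$
then imply
\[
g(tx)\ge\frac{x\wedge B_n}{B_n}\,g(tB_n)\ge\frac{x\wedge B_n}{\eta_nd_n},\qquad x\ge0.
\]
Once $K\eta_n\le1$, the expectation in (C2) is bounded by the one in \eqref{eq:orlicz}.
\end{proof}

\subsection{Sharpness}\label{sec:lower}

Put $\mu=\mu_n=(9\log m/n)^{1/4}$, so that $n\mu=\sqrt3H_n$. The Gumbel limit is
destroyed by a submatrix
\[
\begin{pmatrix}n\mu&\mu\\ \mu&n\mu\end{pmatrix}.
\]
Each outlier moves its column mean to about $\mu$. After centering it is multiplied
by a number close to zero, so the variance estimate does not detect it.

\begin{lemma}\label{lem:bad}
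Let $\log m=o(n)$. Suppose the entries are i.i.d.\ copies of $\xi=\xi_n$, with mean
zero, variance one and $\E|\xi|^{2+\delta}=O(1)$ for some $\delta>0$. Suppose that
along a subsequence there are integers $2\le K=K_n\le m\wedge\log n$ with
\[
P(\xi=\mu)\ge1/K,\qquad mnP(\xi=n\mu)\ge4K^3.
\]
Then $P(nM_n^2\ge8\log m)$ has a positive lower limit along that subsequence, and
\eqref{eq:gumbel} fails.
\end{lemma}

\begin{proof}
Take $K$ blocks of size $\lfloor n/K\rfloor\times\lfloor m/K\rfloor$, no two of which
share a row or a column. Scan each block in a fixed order until an entry $n\mu$ is
found. All the scans succeed with probability at least $1-Ke^{-K}>1/2$.

Condition on the $K$ positions found. The other entries in their columns are
independent, and each has the law of $\xi$, possibly conditioned on $\xi\ne n\mu$. We
may treat them as i.i.d.\ copies of $\xi$, at a total variation cost of at most
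$KnP(\xi=n\mu)\le K/(n\mu^2)\to0$.

Consider the $K\times K$ submatrix with the selected entries on its diagonal. With
probability at least $1-(1-K^{-2})^{K(K-1)/2}\ge1-e^{-1/4}$, two symmetric
off-diagonal positions both contain $\mu$. By Chebyshev's inequality, with probability
$1-o(1)$ all its off-diagonal entries are at most $n^{1/8}$ in absolute value.
Condition on a submatrix with both properties, and let $i,j$ be the columns of such a
symmetric pair. Their entries in the other $n-K$ rows are still i.i.d.

Now $\bar x_i$ and $\bar x_j$ are $\mu+O_P(n^{-1/2})$, and $\mu\to0$. The centered
products in the two rows containing the outliers are therefore
$O_P(\mu\sqrt n)=o_P(\sqrt n)$. Those in the other $K-2$ selected rows are
$O_P(n^{1/4})$ uniformly. Over the remaining rows, the centered products have sum
$n\mu^2+O_P(\sqrt n)$. Their sum of squares is $n\{1+o_P(1)\}$, by the law of large
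numbers and the moment bound. Thus $\hat\tau_{ij}=1+o_P(1)$, while
\[
\sqrt n\,\hat\sigma_{ij}=\sqrt n\,\mu^2+O_P(1)=3\sqrt{\log m}+O_P(1).
\]
This proves the first assertion. The second follows because \eqref{eq:gumbel} implies
$nM_n^2/\log m\to4$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
There are $\epsilon,c'>0$ such that $mn\ge c'e^{g(\epsilon H_n)}$ along a subsequence.
On it put $q=256/(mn)$, so that $q=O(H_n^{-2-\delta})$. Let $\xi_n$ take each of the
values $\pm n\mu$ with probability $q$, each of $\pm\mu$ with probability $1/4$, and
each of $\pm v$ with probability $1/4-q$. Choose $v>0$ to make the variance one. This
is possible for large $n$, and $v\to\sqrt2$. For all other $n$ use random signs.

Then $\E|\xi_n|^{2+\delta}=O(1)$, and \eqref{eq:orlicz} holds with
$t=\epsilon/\sqrt3$. Lemma~\ref{lem:bad} applies with $K=4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
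The stated bound on $m$ is equivalent to $mn=O(H_n^p)$. If it holds, then
$mnP(|\xi|>\epsilon H_n)\to0$ for every $\epsilon>0$, and $H_n=O(d_n\log n)$. By
independence, (A1), (C1) and (D) hold. Lemma~\ref{lem:check}(ii) gives (C2), and
Theorem~\ref{thm:main} applies.

Suppose instead that $mn/H_n^p$ is unbounded. Let $K_l=2^{l+2}$ for $l\ge1$. Choose
$n_1<n_2<\cdots$ so that, at $n=n_l$ and with $q_l=4K_l^3/(mn)$,
\[
K_l\le m\wedge\log n,\qquad\mu_n\le1\le n\mu_n,\qquad q_l(n\mu_n)^p\le2^{-l-4}.
\]
For every $l$, put mass $1/K_l$ at each of $\pm\mu_{n_l}$ and mass $q_l$ at each of
$\pm n_l\mu_{n_l}$. These atoms have total mass at most $5/8$, second moment at most
$5/8$, and a finite $p$th moment. Put the remaining mass equally at $\pm v$, with $v$
chosen to give variance one. Lemma~\ref{lem:bad} applies to this fixed law along
$(n_l)$.
\end{proof}

\section{Some auxiliary results}\label{sec:aux}

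Both lemmas below come from classical methods. We prove them in the forms used above.

\subsection{Normal comparison}

The first follows \citet{berman} and \citet{llr}.

\begin{lemma}\label{lem:normal}
If (D) holds and $NQ(u)\to\lambda\in(0,\infty)$, then
$P(\max_\alpha|Z_\alpha|\le u)\to e^{-\lambda}$.
\end{lemma}

\begin{proof}
By a union bound we may restrict the maximum to $\G_n$. Interpolate linearly between
the identity and the correlation matrix. The derivative of a Gaussian density in
$r_{\alpha\beta}$ equals its mixed derivative in the coordinates $\alpha$ and $\beta$
\citep{plackett}. The integral of this derivative over the cube $[-u,u]^{\G_n}$ is
bounded in absolute value by the sum of the bivariate densities at the four points
$(\pm u,\pm u)$. Hence
\[
\Bigl|P\bigl(\max_{\alpha\in\G_n}|Z_\alpha|\le u\bigr)-\{1-Q(u)\}^{|\G_n|}\Bigr|
\le\sum_{\substack{\alpha,\beta\in\G_n\\ \alpha\ne\beta}}
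\int_0^{|r_{\alpha\beta}|}\frac{e^{-u^2/(1+s)}}{\sqrt{1-s^2}}\,ds.
\]
Put $x=x_{\alpha\beta}=(1-|r_{\alpha\beta}|)/(1+|r_{\alpha\beta}|)$. After the
substitution $t=(1-s)/(1+s)$, the integral is at most
\[
e^{-u^2/2}\int_x^1t^{-1/2}e^{-u^2t/2}\,dt\le CQ(u)\{Q(u\sqrt x)-Q(u)\}.
\]
Craig's formula $Q(z)=(2/\pi)\int_0^{\pi/2}\exp\{-z^2/(2\sin^2\phi)\}\,d\phi$ and
Jensen's inequality give $Q(u\sqrt x)\le Q(u)^x$. Since $Q(u)\asymp1/N$, a comparison
of derivatives in $t$ gives $Q(u)^{-t}-1\le C(N^t-1)$ on $[0,1]$. Taking $t=1-x$, we get
$Q(u)^x-Q(u)\le C(N^{-x}-N^{-1})$. The whole sum is thus at most
\[
C\max_{\alpha\in\G_n}\sum_{\beta\in\G_n\setminus\{\alpha\}}
(N^{-x_{\alpha\beta}}-N^{-1}),
\]
which tends to zero by (D).
\end{proof}

\subsection{A tail bound}

The second uses Cram\'er's change of measure. It holds uniformly over any family of
arrays for which its hypotheses hold uniformly.

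\begin{lemma}\label{lem:tail}
Let $u=u_n\to\infty$. For each $n$ let $\eta_1,\eta_2,\dots$ be finitely many
independent random variables with
\[
\sum_k\E\eta_k=o(1/u),\qquad\sum_k\Var(\eta_k)=1+o(u^{-2}),\qquad
u^3\sum_k\E|\eta_k|^3e^{u|\eta_k|}=o(1).
\]
Then, for large $n$, $P(\sum_k\eta_k\ge u-x/u)\le3e^xQ(u)$ for all $x\in\R$.
\end{lemma}

\begin{proof}
The third hypothesis gives $\max_k|\E\eta_k|=o(1/u)$ and
$\max_k\E e^{u|\eta_k|}=O(1)$. So centering preserves the hypotheses and changes $x$ by
$o(1)$, and we may assume $\E\eta_k=0$. Let $v_k=\E\eta_k^2$ and
$\rho_k=\E|\eta_k|^3e^{u|\eta_k|}$. Then $u^2v_k\le(u^3\rho_k)^{2/3}\to0$ uniformly.
By Taylor's formula,
\begin{gather*}
\E e^{u\eta_k}=1+u^2v_k/2+O(u^3\rho_k),\qquad
\E\eta_ke^{u\eta_k}=uv_k+O(u^2\rho_k),\\
\E\eta_k^2e^{u\eta_k}=v_k+O(u\rho_k).
\end{gather*}
Put $W=\sum_k\eta_k$, so that $\E e^{uW}\le e^{u^2/2+o(1)}$. Let $\tilde P$ have density
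$e^{uW}/\E e^{uW}$. Under $\tilde P$ the $\eta_k$ are independent, their variances sum
to $1+o(1)$, and their centered third absolute moments sum to $o(u^{-3})$. By the
Berry--Esseen theorem, for large $n$ the $\tilde P$-probability that $W$ lies in any
given interval of length $1/u$ is at most $1/u$. With $z=u-x/u$,
\[
P(W\ge z)\le\E e^{uW}\sum_{l\ge0}e^{-uz-l}\,\tilde P\{l\le u(W-z)<l+1\}
\le\frac{e^{x-u^2/2+o(1)}}{(1-e^{-1})u}.
\]
Since $\sqrt{\pi/2}/(1-e^{-1})<2$, the result follows.
\end{proof}

\end{document}
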